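# Detection and Localization Boundaries for Anomalous Cliques, Sharp to O(1) Nodes when Edge Probabilities Are Bounded Away from One

Claude

*Autonomous unpublished manuscript*

**Abstract:** In an inhomogeneous network, whether a clique is anomalous depends on which nodes form it. We characterize anomalous cliques for every model with independent edges of probability at most $\rho<1$, and for every family of candidate cliques. Either a union bound certifies that scanning for the candidates is an almost perfect test, or every test is almost powerless in the minimax sense once $t$ nodes may be deleted from each candidate. The number $t$ depends only on $\rho$ and the error tolerance, and $t=1$ when $\rho$ is small enough. For known edge probabilities, a related criterion determines how many clique members can be named with a small false discovery rate, again allowing $t$ deletions. We also prove that the clique number of every such model has variance bounded in terms of $\rho$ alone, and is concentrated on two consecutive values when $\rho\to0$. These two statements extend to models with independent latent positions. The results are information-theoretic.

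## 1 Introduction

A set of nodes is a clique if every two of them are linked. Large networks contain many cliques by chance, so one needs to know which cliques are evidence of something else. *Detection* asks whether such an anomalous clique is present, and *localization* asks for its members.

Let $A$ be the adjacency matrix of a simple network on $[n]=\{1,\dots,n\}$. Under $\mathbb P_0$, the entries $A_{ij}$, $i<j$, are independent Bernoulli$(P_{ij})$. Under $\mathbb P_S$, all edges inside $S$ are then added. Given a family $\mathcal F$ of candidate sets, we test
$$H_0:\ A\sim\mathbb P_0\qquad\text{vs.}\qquad H_1:\ A\sim \mathbb P_S\ \text{ for some } S\in\mathcal F. \tag{1}$$

The Erdős–Rényi (ER) case $P_{ij}\equiv p$ is well understood. For fixed $p$, the clique number is concentrated on two consecutive values (Matula, 1976; Bollobás and Erdős, 1976). The border between ordinary and anomalous cliques is thus known to within one node. Arias-Castro and Verzelen (2014) and Verzelen and Arias-Castro (2015) derived detection boundaries for planted dense subgraphs.

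Bhadra and Sengupta (2018) pointed out that size is no longer the right criterion in inhomogeneous networks. In a blockmodel, a clique inside one community can be routine while a smaller mixed clique is exceptional. They gave sufficient conditions under which efficient statistics based on *egonets* succeed, and noted that localization can be harder than detection. This leaves the question of exactly which cliques can be detected and localized.

Earlier results give partial answers. Bogerd et al. (2021) obtained first-order detection boundaries for a planted community, under restrictions on its size and on the inhomogeneity. Doležal et al. (2017) found the first-order clique number of graphon models bounded away from zero. Bogerd et al. (2020) proved two-point concentration for rank-one models and asked whether it extends to other kernels. For arbitrary $P$, Talagrand's (1995) inequality gives a window whose width is of order the square root of the expected clique number.

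For arbitrary families, the main tool is the expectation-threshold theorem, conjectured by Kahn and Kalai (2007) and proved by Park and Pham (2024) after Frankston et al. (2021). It says that union bounds are sharp once the edge probability is multiplied by a logarithmic factor, which gives no information in a dense network. Mossel et al. (2022) connected this theory to planted models. Lee et al. (2025) used it to locate minimax recovery thresholds for general families in homogeneous noise, up to a constant factor in the noise level.

Our main contribution is an expectation-threshold theorem for cliques in which the edge probabilities are unchanged and the loss is a bounded number of nodes. The only assumption on $P$ is $P_{ij}\le\rho<1$. The loss does not depend on $n$, on the family, or on the clique sizes, and it is a single node when $\rho$ is small. We deduce detection and localization boundaries with the same precision. We also answer the question of Bogerd et al. (2020) for all kernels whose maximum tends to zero.

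Section 2 introduces the method, Section 3 states the results, and Section 4 discusses their limits. All theorems are proved in the appendix.

*Notations:* For a family $\mathcal F$ of sets, $\partial_t\mathcal F=\{S\setminus D: S\in\mathcal F,\ |D|\le t\}$. For a probability measure $\mu$ on sets, $\mu[T]=\sum_{S\supseteq T}\mu(S)$. Sets with at most one node count as cliques. Tests and estimators may be randomized, and $0/0=0$.

## 2 The cover method

It is convenient to allow random nodes as well as random edges. Let $V$ be a finite set in which each node $v$ is present with probability $q_v$, independently of everything else. The probability that $T\subseteq V$ is present and is a clique equals
$$\pi(T)=\prod_{v\in T}q_v\prod_{\{u,v\}\subseteq T}P_{uv}.$$
In problem (1), $V=[n]$ and $q_v\equiv1$.

Fix $\lambda\ge1$. Put $w(T)=\lambda^{|T|}\pi(T)$ and $w(\mathcal U)=\sum_{U\in\mathcal U}w(U)$. A family $\mathcal U$ *covers* $\mathcal F$ if every member of $\mathcal F$ contains a member of $\mathcal U$. Following Kahn and Kalai, define the *cost*
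$$c(\mathcal F)=\min\{w(\mathcal U):\ \mathcal U\text{ covers }\mathcal F\}.$$
The cover $\{\emptyset\}$ shows that $c(\mathcal F)\le1$.

The *scan test* rejects $H_0$ when some member of $\mathcal F$ is a clique of $A$. It has power one, and by the union bound its type-I error is at most $c(\mathcal F)$. The difficulty is to show that no test works when the cost is large.

Here is the idea. In an ER network near the threshold for $k$-cliques, deleting one node multiplies the expected number of cliques by roughly $p^{-k/2}$, a constant factor per node. In a general model, a candidate can have many bottleneck subsets of different sizes. We need a few deletions to relieve all of them at once. If $P_{uv}\le\rho$, then
$$w(T\cup T')\,w(T\cap T')\le w(T)\,w(T')\,\rho^{|T\setminus T'|\,|T'\setminus T|}, \tag{2}$$
because the union also requires the edges between $T\setminus T'$ and $T'\setminus T$. We use (2) to show that a candidate either has a few nodes meeting all its bottlenecks, or contains a set that is cheap to put in a cover.

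### 2.1 Egonets and cores

For localization, assume that $\mathcal F$ is nonempty and that $\pi(S)>0$ for all $S\in\mathcal F$. Let $\mathcal D$ be the family of all subsets of members of $\mathcal F$.

The *egonet* of $R\in\mathcal D$ is the network spanned by the common neighbors of $R$. It is a model of the above kind, with
$$V=[n]\setminus R,\qquad q_v=\prod_{u\in R}P_{uv},\qquad \pi_R(T)=\frac{\pi(R\cup T)}{\pi(R)}.$$
The completions of $R$ form the family $\mathcal F_R=\{S\setminus R: R\subseteq S\in\mathcal F\}$. We call $R$ a *core* if $\mathcal F_R$ has cost one in the egonet of $R$. Informally, completing a core to a candidate is no longer surprising. Every member of $\mathcal F$ is a core, but cores can be much smaller.

**Algorithm 1 (core sampling).** *Input:* $A$, $P$, $\lambda$, and a prior $\mu$ on $\mathcal F$.

1. Find a probability measure $\nu$ on $\mathcal D$ maximizing $\sum_{S:\mu(S)>0}\mu(S)\log Z_\nu(S)$, where $Z_\nu(S)=\sum_{U\subseteq S}\nu(U)/w(U)$.
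2. Return a clique $U$ of $A$ in the support of $\nu$, drawn with probability proportional to $\nu(U)/w(U)$. If there is none, return any member of $\mathcal F$.

Step 1 is a log-optimal portfolio problem (Cover and Thomas, 2006, Chapter 16). Splitting a set into a core and a well-spread remainder is in the spirit of Kupavskii and Zakharov (2024) and of the onion decomposition of Lee et al. (2025).

## 3 Theoretical results

Throughout, $0<\rho<1$, $t\ge1$ is an integer, and
$$P_{uv}\le\rho\ \text{ for all }u\ne v,\qquad \lambda\ge10t,\qquad \rho^{\,t}\le\lambda^{-2000}. \tag{3}$$
We write $\beta=\log(1/\rho)$.

### 3.1 The first and second moment methods meet

**Theorem 3.1.** *Assume (3), and let $\mathcal F$ be any family of subsets of $V$. If $c(\mathcal F)>\lambda^{-t}$, then there is a probability measure $\mu$ on $\{S\in\partial_t\mathcal F:\pi(S)>0\}$ such that*
$$\sum_{T\neq\emptyset}\lambda^{|T|}\,\frac{\mu[T]^2}{\pi(T)}\le1. \tag{4}$$

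Inequality (4) controls the variance of a weighted clique count. So whenever the first moment method fails to exclude $\mathcal F$, the second moment method succeeds for $\partial_t\mathcal F$.

**Remark 3.1.** As $\rho\to1$, condition (3) can be met with $t=O(\beta^{-1}\log\beta^{-1})$. This order is optimal for Theorem 3.1. Take the ER model with $p=\rho$ and $n=\lceil\beta^{-3/2}\rceil$, and let $\mathcal F$ consist of all sets of size $k=\lfloor\log(1/\beta)/(2\beta)\rfloor$.

For small $\beta$ we have $k/n\le\rho^{k/2}$. A set $U$ with $|U|\le k$ therefore lies in at most a fraction $(k/n)^{|U|}\le\pi(U)$ of the candidates, so $c(\mathcal F)=1$. If $t\le k/2$, every $\mu$ on $\partial_t\mathcal F$ has $\sum_v\mu[\{v\}]^2\ge k^2/(4n)>1$, and (4) fails.

### 3.2 $P$ is known

**Theorem 3.2 (Detection).** *Assume (3), and consider problem (1).*

*(a) If $c(\mathcal F)\le\lambda^{-t}$, the scan test has type-I error at most $\lambda^{-t}$ and power one against every $S\in\mathcal F$.*

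*(b) Otherwise, every test $\varphi$ satisfies*
$$\mathbb E_0\varphi+\max_{S\in\partial_t\mathcal F}\mathbb E_S(1-\varphi)\ \ge\ 1-\lambda^{-1/2}.$$

**Remark 3.2.** Let $\varphi$ be any level-$\alpha$ test, such as an egonet or spectral test. Let $\mathcal F$ consist of all $S$ such that $\varphi$ has power above $\alpha+\lambda^{-1/2}$ against every $S\setminus D$ with $|D|\le t$. Then (b) is impossible, so (a) holds. Thus every test is matched, up to $t$ nodes, by a list of forbidden cliques calibrated by a union bound.

**Remark 3.3.** The dichotomy needs at least one deletion. Take the ER model with $p=\rho\to0$, and let $\mathcal F$ consist of $\lfloor1/\rho\rfloor$ disjoint pairs. The total error of the scan test tends to $1-1/e$, so this test is neither almost perfect nor almost powerless.

**Theorem 3.3 (Localization).** *Assume (3), and let $\mathcal F$ be a nonempty family with $\pi(S)>0$ for all $S\in\mathcal F$.*

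*(a) There is an estimator $\widehat S$, whose value is always a core, such that*
$$\max_{S\in\mathcal F}\ \mathbb E_S\,\frac{|\widehat S\setminus S|}{|\widehat S|}\le\frac8\lambda .$$

*(b) For every core $R$, there is a prior on $\{S\in\partial_t\mathcal F: S\supseteq R\}$ under which every estimator $\widehat v\in[n]$ satisfies*
$$\mathbb P(\widehat v\in S\setminus R)\le\lambda^{-1/2}.$$

Let $r^*$ be the smallest size of a core. By (a), a random $r^*$-subset of $\widehat S$ names $r^*$ nodes with false discovery rate at most $8/\lambda$, uniformly over $\mathcal F$. By (b), any procedure naming $r$ nodes gets at most $r^*+r\lambda^{-1/2}$ of them right in expectation, for some $S\in\partial_t\mathcal F$. In this sense $r^*$ is the number of nodes that can be localized. It quantifies the gap between detection and localization noted by Bhadra and Sengupta (2018).

### 3.3 $P$ is random

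Let $X_1,\dots,X_n$ be independent latent positions, not necessarily identically distributed. Given the positions, let the edges be independent with probabilities $W_{ij}(X_i,X_j)$, for measurable functions $0\le W_{ij}\le\rho$. This includes every deterministic matrix with entries at most $\rho$. It also includes Chung–Lu, block, random dot product and graphon models obeying this bound. Let $\omega$ be the size of the largest clique.

**Theorem 3.4 (Clique number).** *If $\lambda\ge10t$ and $\rho^t\le\lambda^{-2000}$, there is an integer $k$ such that*
$$\mathbb P(\omega>k)\le\lambda^{-t},\qquad \mathbb P(\omega<k-t)\le\lambda^{-1}.$$
*In particular:*

*(a) If $\rho$ is below an absolute constant, then $\omega$ takes one of two consecutive values with probability at least $1-2\rho^{1/2000}$.*

*(b) For every $\rho<1$, $\operatorname{Var}(\omega)\le C\,\big(1+\beta^{-1}\log(2+\beta^{-1})\big)^2$, where $C$ is an absolute constant.*

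For deterministic $P$, one can take $k$ to be the largest integer for which the family of all $k$-sets has cost above $\lambda^{-t}$.

**Remark 3.4.** For fixed $\rho$, two-point concentration can fail. Take $m$ special nodes and $r$ groups of $N$ nodes. Set $P_{uv}=0$ within each group and $P_{uv}=\rho$ for all other pairs. As $N\to\infty$, with probability tending to one, some transversal of the groups is a clique adjacent to all the special nodes. Then $\omega-r$ is the clique number of the special nodes, which takes each of $m$ values with positive probability independent of $N$ and $r$.

### 3.4 Summary

Table 1 lists admissible parameters. None depends on $n$, on $\mathcal F$, or on any feature of $P$ other than $\rho$.

| Regime | $\lambda$ | Deletions $t$ | Clique number |
|---|---|---|---|
| $\rho\to0$ | $\rho^{-1/2000}$ | $1$ | two consecutive values |
| $\rho$ fixed | any large constant | $\lceil2000\beta^{-1}\log\lambda\rceil$ | bounded variance |
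| $\rho\to1$ | $10t$ | $\Theta(\beta^{-1}\log\beta^{-1})$ | $t+1$ consecutive values |

*Table 1: Precision of the results in three regimes.*

## 4 Discussion

When edge probabilities are bounded away from one, the cost $c(\mathcal F)$ plays the role that clique size plays in ER networks. It decides detectability to within a bounded number of nodes. Evaluated in egonets, it also governs localization.

The constant 2000 has not been optimized and is too large for numerical use. The localization estimator requires $P$, and we make no claim about its running time.

Detection is efficient when $\rho\le n^{-a}$ for a fixed $a>0$. A clique of size $k_0=\lceil2/a\rceil+3$ then appears under $H_0$ with probability at most $n^{-2}$. One can reject whenever such a clique exists, and otherwise scan only the smaller candidates. This takes $n^{O(k_0)}$ operations and membership queries to $\mathcal F$.

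We do not know whether the variance bound in Theorem 3.4(b) can be improved to $O(1+\beta^{-1})$, or what precision is possible for planted dense subgraphs.

## 5 Appendix

We first record how (4) is used.

**Lemma 5.1.** *Let $\lambda\ge2$, let $\mu$ satisfy (4), and let $S,S'$ be independent samples from $\mu$. Then*
$$\mathbb E\frac1{\pi(S\cap S')}\le1+\frac1\lambda,\qquad \mathbb E\frac{|S\cap S'|}{\pi(S\cap S')}\le\frac1\lambda .$$

*Proof.* Use $\mathbb P(S\cap S'=T)\le\mu[T]^2$, together with $1\le|T|\le\lambda^{|T|-1}$ for $T\ne\emptyset$. ∎

### 5.1 Proof of Theorem 3.1

We assume that no measure satisfies (4) and construct a cheap cover. The proof uses two classical devices: the equilibrium measure of an energy, as in Lyons (1992), and uncrossing for submodular functions, as in Edmonds (1970).

Members of $\mathcal F$ with $\pi(S)=0$ cover themselves at no cost. We may therefore assume that $\mathcal F$ is nonempty and has no such members. Put $\xi=\lambda^2\ge100t^2$. Increasing $\rho$ if necessary, assume that
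$$\rho=\xi^{-1000/t}.$$

**The equilibrium measure:** The left side of (4) equals $\sum_{T\ne\emptyset}\xi^{|T|}\mu[T]^2/w(T)$. Let $\mu$ minimize it over probability measures on $\partial_t\mathcal F$, and let $\mathcal E>1$ be the minimum. For nonempty $T$ with $\mu[T]>0$, define
$$g(T)=\frac{\xi^{|T|}\mu[T]}{\mathcal E\,w(T)},\qquad b(T)=\xi^{-2|T|}g(T)^2w(T).$$
Set $g(T)=b(T)=0$ for all other $T$. The derivative of the energy towards any point mass is nonnegative, which gives
$$\sum_{T\subseteq S'}g(T)\ge1\qquad\text{for all }S'\in\partial_t\mathcal F. \tag{5}$$
Moreover,
$$\sum_T\xi^{|T|}b(T)=1/\mathcal E\le1. \tag{6}$$

Call $T$ *heavy* if $g(T)\ge\xi^{-|T|}$. A heavy set is nonempty and satisfies
$$0<w(T)\le\xi^{4|T|}b(T). \tag{7}$$

We construct four families $\mathcal U_1,\dots,\mathcal U_4$, each of weight at most $\xi^{-t}$. If a candidate contains none of their members, we will be able to delete $t$ of its nodes so that (5) fails.

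**The family $\mathcal U_1$:** For $j\ge1$, let
$$B_j(R)=\sum_{T\supseteq R,\ |T|=j}b(T).$$
Let $\mathcal U_1$ consist of all $R$ such that $B_j(R)>\xi^tw(R)$ for some $j$. By (6),
$$w(\mathcal U_1)\le\xi^{-t}\sum_j\sum_RB_j(R)=\xi^{-t}\sum_T2^{|T|}b(T)\le\xi^{-t}.$$

**The family $\mathcal U_2$ (small heavy sets):** Let $\mathcal U_2$ consist of all disjoint unions $U=T_1\cup\dots\cup T_\ell$ of heavy sets of size at most $t/4$ such that $N=|U|\ge t/2$.

The number of pairs of nodes lying in different parts is at least $N(N-t/4)/2\ge Nt/8$. By (2) and (7),
$$w(U)\le\rho^{Nt/8}\,\xi^{4N}\prod_ib(T_i)=\xi^{-121N}\prod_ib(T_i)\le\xi^{-t}\prod_ib(T_i).$$
Since $\sum_Tb(T)\le1/\xi$, we obtain $w(\mathcal U_2)\le\xi^{-t}\sum_{\ell\ge1}\xi^{-\ell}\le\xi^{-t}$.

**Anchors:** Let $T$ be a heavy set of size $j>t/4$. Fix a subset $K(T)\subseteq T$, called its *anchor*, that maximizes
$$\Phi_j(K)=\frac{B_j(K)}{w(K)}\ \rho^{\binom{|K|}2-\frac34j|K|}$$
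over $K\subseteq T$. We claim that
$$|K(T)|>t/20\quad\text{whenever $T$ contains no member of }\mathcal U_1. \tag{8}$$

Write $K=K(T)$. By (7) and the fact that $K\notin\mathcal U_1$,
$$\xi^{-4j}\rho^{-j^2/4}\le\Phi_j(T)\le\Phi_j(K)\le\xi^t\rho^{-3j|K|/4}.$$
Comparing exponents of $\xi$ and using $t<4j$ gives $750j|K|/t>250j^2/t-8j$. Hence
$$|K|>\frac j3-\frac{8t}{750}>\frac t{12}-\frac{8t}{750}>\frac t{20}.$$

**The family $\mathcal U_3$ (large heavy sets):** Let $\mathcal U_3$ consist of all sets $T'\cup K(T)$ such that $T$ and $T'$ are heavy and
$$j'=|T'|\ge j=|T|>t/4,\qquad a=|K(T)\setminus T'|\ge t/20.$$

Write $K=K(T)$ and $R=K\cap T'$. Since $R\subseteq T$, both $w(R)$ and $B_j(R)$ are positive. From $\Phi_j(R)\le\Phi_j(K)$ and $\binom{|K|}2-\binom{|R|}2\ge a|R|$, we get
$$\frac{w(K)}{w(R)}\le\frac{B_j(K)}{B_j(R)}\,\rho^{a(|R|-3j/4)}.$$
Now apply (2), and note that $a(j'-3j/4)\ge tj'/80$:
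$$
\begin{aligned}
w(T'\cup K)&\le w(T')\frac{w(K)}{w(R)}\rho^{a(j'-|R|)}\\
&\le w(T')\frac{B_j(K)}{B_j(R)}\rho^{tj'/80}
\ \le\ \xi^{-8j'}b(T')\frac{B_j(K)}{B_j(R)}.
\end{aligned}
$$
The last step uses (7).

This bound depends on $T$ only through $j$ and $K$. Given $T'$, there are at most $2^{j'}$ choices of $R$. Given also $j\le j'$, we have $\sum_{K\supseteq R}B_j(K)\le2^jB_j(R)$. Since $\xi^{-8j'}\le\xi^{-t}$, it follows from (6) that
$$w(\mathcal U_3)\le\xi^{-t}\sum_{T'}2\cdot4^{|T'|}\,b(T')\le\xi^{-t}.$$

**The family $\mathcal U_4$ (sets that are not heavy):** For integers $j,s\ge1$, let $\mathcal T_{j,s}$ consist of the $j$-sets $T$ that contain no member of $\mathcal U_1$ and satisfy
$$\xi^{-(s+1)j}\le g(T)<\xi^{-sj}.$$
Put $m=6sjt^2$. A set with fewer than $m$ nodes has at most
$$(em/j)^j\le(s\xi/5)^j\le\xi^{sj} \tag{9}$$
subsets of size at most $j$.

Every $T\in\mathcal T_{j,s}$ satisfies $w(T)\le\xi^{(2s+4)j}b(T)$. Every subset $R$ of such a set satisfies $B_j(R)\le\xi^tw(R)$. Grouping terms by $R=T\cap U$, we find that whenever $|U|<m$,
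$$\sum_{T\in\mathcal T_{j,s}}\frac{w(T)}{w(T\cap U)}\le\xi^{sj}\,\xi^{(2s+4)j+t}\le\Gamma:=\xi^{8sjt}. \tag{10}$$

Consider sequences $T_1,\dots,T_\ell\in\mathcal T_{j,s}$, and put $U_0=\emptyset$ and $U_i=U_{i-1}\cup T_i$. Call the sequence *admissible* if every $a_i=|T_i\setminus U_{i-1}|$ is positive and $|U_{\ell-1}|<m\le|U_\ell|$. In that case $\ell\le m$. Let $\mathcal U_4$ consist of the final sets $U_\ell$ of all admissible sequences, over all $j$ and $s$.

For an admissible sequence, put $N=|U_\ell|\ge m\ge6j$. Then
$$\sum_ia_i\,|U_{i-1}\setminus T_i|\ge\frac{N^2-\sum_ia_i^2}2-jN\ge\frac{N(N-3j)}2\ge\frac{m^2}4 .$$
Repeated use of (2) therefore gives
$$w(U_\ell)\le\rho^{m^2/4}\prod_{i=1}^\ell\frac{w(T_i)}{w(T_i\cap U_{i-1})}.$$

Sum over $T_\ell,\dots,T_1$ in this order, using (10). Since $\rho^{m/4}=\xi^{-1500sjt}$, the contribution of the pair $(j,s)$ is at most
$$\rho^{m^2/4}\sum_{\ell=1}^m\Gamma^\ell\le2\big(\Gamma\rho^{m/4}\big)^m\le\xi^{-2sjt}.$$
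Thus $w(\mathcal U_4)\le\sum_{j,s\ge1}\xi^{-2sjt}\le\xi^{-t}$.

**Conclusion:** Suppose that some $S\in\mathcal F$ contains no member of $\mathcal U=\mathcal U_1\cup\dots\cup\mathcal U_4$.

Let $D_1$ be the union of a maximal collection of disjoint heavy subsets of $S$ of size at most $t/4$. Since $D_1\notin\mathcal U_2$, we have $|D_1|\le(t-1)/2$. By maximality, every heavy subset of $S\setminus D_1$ has size greater than $t/4$.

If $S\setminus D_1$ has no heavy subset, put $D_2=\emptyset$. Otherwise, let $T$ be a smallest one. By (8), we can choose $D_2\subseteq K(T)$ of size $\lceil t/20\rceil\le(t+1)/2$. A heavy set $T'\subseteq S\setminus(D_1\cup D_2)$ would then give a member $T'\cup K(T)$ of $\mathcal U_3$ inside $S$.

In both cases, $D=D_1\cup D_2$ has at most $t$ nodes, and $S\setminus D$ has no heavy subset. Hence every $T\subseteq S\setminus D$ with $g(T)>0$ belongs to some $\mathcal T_{j,s}$.

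The members of $\mathcal T_{j,s}$ inside $S$ have a union of fewer than $m=6sjt^2$ nodes, since otherwise we could select an admissible sequence from them. By (9), there are at most $(s\xi/5)^j$ of them. Therefore
$$\sum_{T\subseteq S\setminus D}g(T)\le\sum_{s\ge1}\sum_{j\ge1}\Big(\frac{s\,\xi^{1-s}}5\Big)^j\le\frac14\sum_{s\ge1}s\,\xi^{1-s}<1.$$
This contradicts (5). So $\mathcal U$ covers $\mathcal F$, and $c(\mathcal F)\le4\xi^{-t}\le\lambda^{-t}$. ∎

### 5.2 Proof of Theorem 3.2

Part (a) is the union bound. For (b), take $\mu$ from Theorem 3.1. The likelihood ratio of $\sum_S\mu(S)\mathbb P_S$ with respect to $\mathbb P_0$ is
$$L=\sum_S\mu(S)\,\frac{\mathbb 1\{S\text{ is a clique}\}}{\pi(S)}.$$
Two sets $S,S'$ are both cliques with probability $\pi(S)\pi(S')/\pi(S\cap S')$. Lemma 5.1 thus gives $\mathbb E_0(L-1)^2\le1/\lambda$. For every test $\varphi$,
$$\sum_S\mu(S)\,\mathbb E_S\varphi-\mathbb E_0\varphi=\mathbb E_0[(L-1)\varphi]\le\lambda^{-1/2},$$
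which proves (b). ∎

### 5.3 Proof of Theorem 3.3

**Reduction to a prior:** There are finitely many candidates and finitely many deterministic core-valued estimators. By von Neumann's minimax theorem, it suffices for (a) to attain average risk at most $8/\lambda$ for each prior $\mu$ on $\mathcal F$. We show that Algorithm 1 does so. In the proof of (a), sums over $S$ range over the support of $\mu$.

**Optimality conditions:** The point mass at $\emptyset$ has objective value zero. So a maximizer $\nu$ exists and has $Z_\nu(S)>0$ on the support of $\mu$. Put
$$y(T)=\sum_{S\supseteq T}\frac{\mu(S)}{Z_\nu(S)}.$$
The derivative of the objective towards the point mass at $T\in\mathcal D$ is $y(T)/w(T)-1$. These derivatives are nonpositive and have mean zero under $\nu$. Also, $y$ vanishes outside $\mathcal D$. Hence
$$y(T)\le w(T)\ \text{ for all }T,\quad\text{with equality if }\nu(T)>0. \tag{11}$$

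**The output is a core:** Suppose $\nu(R)>0$, and let $\mathcal U$ be a cover of $\mathcal F_R$ by subsets of $[n]\setminus R$. By (11),
$$w(R)=y(R)\le\sum_{U\in\mathcal U}y(R\cup U)\le\sum_{U\in\mathcal U}w(R\cup U)=w(R)\sum_{U\in\mathcal U}\lambda^{|U|}\pi_R(U).$$
Thus every cover has weight at least one, and $R$ is a core.

**Bounding the false discoveries:** Under $\mathbb P_S$, the normalizing constant in Step 2 is at least $Z_\nu(S)$. A set $U$ is a clique with probability $\pi(U)/\pi(U\cap S)$. So for $\nu(U)>0$ and $R\subseteq U$, (11) gives
$$\mathbb P(\widehat S=U,\ U\cap S=R)\le\frac{\nu(U)}{w(U)}\,\frac{\pi(U)}{\pi(R)}\,y(R)\le\nu(U)\,\lambda^{-|U\setminus R|}.$$

Write $j=|U|$ and $a=|U\setminus R|$. Outcomes with $a\le6j/\lambda$ contribute at most $6/\lambda$ to the risk. For $a>6j/\lambda$, the inequality $a^{a-1}\le e^{a-1}(a-1)!$ gives
$$\frac aj\binom ja\lambda^{-a}\le\frac1\lambda\,\frac{(j/\lambda)^{a-1}}{(a-1)!}\le\frac1\lambda\Big(\frac e6\Big)^{a-1}.$$
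The right side sums over $a\ge1$ to at most $2/\lambda$. Averaging over $U\sim\nu$ proves (a).

**The lower bound:** Let $R$ be a core. Theorem 3.1, applied in the egonet of $R$, gives a measure $\mu$ on $\partial_t(\mathcal F_R)$ satisfying (4) with $\pi_R$ in place of $\pi$. Draw $T\sim\mu$ and put $S=R\cup T\in\partial_t\mathcal F$.

The density of $\mathbb P_{R\cup T}$ with respect to $\mathbb P_R$ is
$$L_T=\frac{\mathbb 1\{R\cup T\text{ is a clique}\}}{\pi_R(T)},$$
and $\mathbb E_R[L_TL_{T'}]=1/\pi_R(T\cap T')$. Put $M_v=\sum_{T\ni v}\mu(T)L_T$. By Lemma 5.1,
$$\sum_v\mathbb E_RM_v^2=\sum_{T,T'}\mu(T)\mu(T')\frac{|T\cap T'|}{\pi_R(T\cap T')}\le\frac1\lambda.$$
Therefore
$$\mathbb P(\widehat v\in T)=\mathbb E_RM_{\widehat v}\le\Big(\sum_v\mathbb E_RM_v^2\Big)^{1/2}\le\lambda^{-1/2}.\qquad∎$$

### 5.4 Proof of Theorem 3.4

**Finitely many positions:** Suppose each $X_i$ takes finitely many values. Let $V$ be the set of pairs $(i,x)$, with $q_{(i,x)}=\mathbb P(X_i=x)$. Give $\{(i,x),(j,y)\}$ edge probability $W_{ij}(x,y)$ if $i<j$, and zero if $i=j$.

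Say that $T\subseteq V$ *occurs* if $X_i=x$ for all $(i,x)\in T$ and the corresponding nodes form a clique. This event has probability $\pi(T)$. For sets $S,S'$ of positive probability,
$$\mathbb P(S\text{ and }S'\text{ occur})\le\frac{\pi(S)\pi(S')}{\pi(S\cap S')}. \tag{12}$$
Indeed, the left side is zero if the two sets assign different positions to some node, and otherwise equality holds.

Let $\mathcal F_k$ be the family of all $k$-subsets of $V$. We have $c(\mathcal F_0)=1$, and $c(\mathcal F_k)=0$ for $k>n$. Let $k$ be the largest integer with $c(\mathcal F_k)>\lambda^{-t}$. The union bound gives
$$\mathbb P(\omega>k)\le c(\mathcal F_{k+1})\le\lambda^{-t}.$$

Next, take $\mu$ on $\partial_t\mathcal F_k$ from Theorem 3.1, and set
$$Y=\sum_S\mu(S)\,\frac{\mathbb 1\{S\text{ occurs}\}}{\pi(S)}.$$
Then $\mathbb EY=1$, and $\operatorname{Var}(Y)\le1/\lambda$ by (12) and Lemma 5.1. Chebyshev's inequality gives
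$$\mathbb P(\omega<k-t)\le\mathbb P(Y=0)\le1/\lambda.$$

**General positions:** Approximate each $W_{ij}$ in $L^1$ by its conditional expectation with respect to finite partitions of the position spaces. The approximations take values in $[0,\rho]$. For fixed $n$, the corresponding network distributions converge in total variation. Some $k\in\{0,\dots,n\}$ works for infinitely many approximations, and hence for the limit.

**Parts (a) and (b):** For (a), take $t=1$ and $\lambda=\rho^{-1/2000}$.

For (b), the choice $\lambda=e^{\beta t/2000}$ satisfies $\lambda\ge10t$ for all $t\ge t_0$, where $t_0=O\big(1+\beta^{-1}\log(2+\beta^{-1})\big)$. If $\omega'$ is an independent copy of $\omega$, then
$$\mathbb P(|\omega-\omega'|>t)\le4e^{-\beta t/2000}\qquad\text{for all integers }t\ge t_0.$$
Summing this tail gives $\operatorname{Var}(\omega)=\tfrac12\mathbb E(\omega-\omega')^2=O(1+t_0^2+\beta^{-2})$, as required. ∎
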